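# Minimax Rates under the α-β-Condition: The Exponent 4/3 with Interpolation and the Optimality of SGD without It

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-β-condition of Islamov, Ajroldi, Orvieto and Lucchi models neural network losses by asking each sampled gradient to point, up to a slack, towards the nearest global minimizer. We determine how far the convergence guarantees under this condition can be improved. Let $\theta=\alpha-\beta\in(0,2]$. Under interpolation, existing guarantees after $K$ queries scale as $1/(\theta^2K)$. We prove that the minimax rate is $1/(\theta^{4/3}K)$, with no logarithmic factors. The lower bound hides small bends in the gradient flow of each loss, and the matching algorithm simulates that flow with almost no bias. Without interpolation, and for $\beta\theta\ge1$, we prove that plain SGD is minimax optimal: it attains the exact error floor and approaches it at the best possible rate. Both lower bounds hold for all randomized algorithms, including those that query the same loss repeatedly.

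## 1 Introduction

Neural networks typically have many global minimizers. Structural assumptions meant to explain their training have therefore moved from one distinguished minimizer to the minimizer closest to the current point. The α-β-condition [10] imposes such a requirement on every loss $f_i$ of a finite sum. It also includes a slack that leaves room for saddle points and local minima.

Consider $L$-smooth losses with initial distance $D$ to the minimizers and interpolation error $\sigma^2$, and write
$$\theta:=\alpha-\beta,\qquad \delta:=\beta\sigma^2/\theta .$$
Theorem 1 of [10] shows that $K$ steps of SGD with stepsize $\gamma\le\theta/(2L)$ give error at most
$$\frac{D^2}{\gamma\theta K}+\frac{2L\gamma\sigma^2}{\theta}+2\delta. \tag{1}$$
That paper argues that a non-vanishing term is necessary and lists momentum as a possible extension. It does not determine which parts of (1) a better algorithm could improve.

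Our contributions are as follows.

1. We construct interpolating problems on which every randomized algorithm has error $\Omega(LD^2/(\theta^{4/3}K))$.
2. We give an algorithm that matches this bound. The factor $\theta^{-2}$ implied by (1) can thus be improved to $\theta^{-4/3}$ and no further.
3. For $\sigma>0$ and $\beta\theta\ge1$, we show that the minimax error is $\big(\sqrt\delta+\Theta(\sqrt LD/(\theta\sqrt K))\big)^2$ and that SGD attains it.

## 2 Related work

**Table 1.** Error after $K$ queries, in the non-trivial ranges of Theorems 1 and 2.

| Regime | Guarantee from (1) | Minimax error **[This work]** |
|---|---|---|
| $\sigma=0$ | $O\big(\frac{LD^2}{\theta^2K}\big)$ | $\Theta\big(\frac{LD^2}{\theta^{4/3}K}\big)$ |
| $\sigma>0$, $\beta\theta\ge 1$ | $2\delta+O\big(\frac{\sqrt L\sigma D}{\theta\sqrt K}+\frac{LD^2}{\theta^2K}\big)$ | $\delta+\Theta\big(\frac{\sqrt{L\delta}D}{\theta\sqrt K}+\frac{LD^2}{\theta^2K}\big)$ |

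### 2.1 Guarantees for related function classes

Gower et al. [6] obtain $O(LD^2/(\theta^2K))$ for SGD and the stochastic Polyak stepsize on interpolating $\theta$-quasar-convex problems. Liu et al. [12] introduce the aiming condition, which uses the nearest minimizer. Their complexity under quadratic growth also scales as $\theta^{-2}$. Riabinin et al. [17] prove upper bounds under a unified assumption that contains the α-β-condition.

### 2.2 Lower bounds and techniques

**Existing lower bounds.** Hinder et al. [9] determine, up to logarithms, the deterministic complexity of minimizing one quasar-convex function. Arjevani et al. [1] treat stochastic stationarity, and Peng et al. [15] treat individually smooth non-convex and Polyak–Łojasiewicz finite sums. These constructions do not require each loss of a sum to aim at the nearest minimizer of the average, which is the main difficulty here. We know of no earlier matching bounds for the α-β-condition.

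**Borrowed tools.** We hide directions by random rotations, as in [4, 18]. Our algorithm uses the randomized multilevel estimator of McLeish [13] and Rhee and Glynn [16], which has been applied to optimization in [2, 3]. Our small bends are modeled on the bump functions behind the $N^{-3/2}$ lower bounds for randomized simulation of differential equations [5, 7, 8]. The new step is to turn a simulation error into distance from a set of minimizers while keeping the α-β-condition valid everywhere.

## 3 The α-β-condition and the oracle model

**Setting.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Each $f_i$ has an $L$-Lipschitz gradient and a finite infimum $f_i^*$. The set $\mathcal S$ of minimizers of $f$ is non-empty, and $f^*$ is the minimum value.

**Definition 1** ([10], on $\mathbb R^d$). Let $\alpha>\beta>0$. The α-β-condition holds if every $x$ has a nearest point $p\in\mathcal S$ such that, for all $i$,
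$$\langle\nabla f_i(x),x-p\rangle\ge\alpha(f_i(x)-f_i(p))-\beta(f_i(x)-f_i^*). \tag{2}$$

We consider all such problems, for all $n$ and $d$, that satisfy
$$\operatorname{dist}(0,\mathcal S)\le D,\qquad f^*-\tfrac1n\textstyle\sum_if_i^*\le\sigma^2 .$$
If $\sigma=0$, then $f_i(p)=f_i^*$, and (2) becomes
$$\langle\nabla f_i(x),x-p\rangle\ge\theta(f_i(x)-f_i^*). \tag{3}$$

**Algorithms.** An algorithm knows $n$, $d$ and the class parameters. It makes at most $K\ge1$ adaptive randomized queries $(i,x)$, receives $(f_i(x),\nabla f_i(x))$ for each, and outputs any point $\hat x$. The minimax error is
$$\mathcal E_K:=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E[f(\hat x)-f^*].$$
It is non-increasing in $K$, and the output $0$ gives $\mathcal E_K\le LD^2/2$. Rescaling values or arguments preserves (2). The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

## 4 Minimax convergence rates

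### 4.1 The interpolation regime

**Theorem 1.** *Let $\sigma=0$ and $0<\theta\le2$. For every $K\ge1$,*
$$\mathcal E_K\asymp LD^2\min\Big\{1,\frac1{\theta^{4/3}K}\Big\}.$$

**The algorithm.** Take $L=1$ and losses of order one. Following the gradient flow of a sampled loss for time $\tau$ reduces $\operatorname{dist}(\cdot,\mathcal S)^2$ by order $\theta\tau$, whatever the shape of $\mathcal S$. A mean-zero error increases the expected squared distance by at most its variance. With $O(1)$ expected queries, we estimate the endpoint of the flow with variance $O(\tau^4)$ and negligible bias. The choice $\tau\asymp\theta^{1/3}$ then gives progress $\theta^{4/3}$ per query.

**The hard instance.** The flow of each loss passes through $N$ slabs, and each slab deflects it by about $N^{-2}$ in a new hidden direction. We shape $\mathcal S$ so that crossing a slab gains $\theta/N$, while missing its deflection costs $N^{-4}$. For $N\asymp\theta^{-1/3}$, crossing a slab helps only if that slab has been queried. No algorithm can therefore gain more than order $\theta^{4/3}$ per query.

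**Remark.** The exponent $4/3$ comes from the dependence of $p$ on $x$. If $\mathcal S=\{x^*\}$, consider the same-sample extragradient step [11, 14]: $y=x-\gamma\nabla f_i(x)$ and $x^+=x-\gamma\nabla f_i(y)$, with $\gamma=1/(2L)$. Its standard inequality and (3) give
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\gamma\theta(f_i(y)-f_i^*).$$
Since $f_i(y)-f_i^*\ge(f_i(x)-f_i^*)/4$, the error is $O(LD^2/(\theta K))$. No construction with a unique minimizer could prove Theorem 1.

### 4.2 Beyond interpolation

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $0<\theta\le2$, $\beta\theta\ge1$ and $0<\delta\le cLD^2$. For every $K\ge1$,*
$$\sqrt{\mathcal E_K}-\sqrt\delta\ \asymp\ \sqrt L\,D\min\Big\{1,\frac1{\theta\sqrt K}\Big\}.$$
*For $K\ge\theta^{-2}$, the upper bound is attained by constant-stepsize SGD returning a uniformly random iterate. The lower bound holds even when $\mathcal S$ is compact and convex.*

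Some restriction on $\delta$ is necessary because $\mathcal E_K\le LD^2/2$. The condition $\beta\theta\ge1$ includes $\beta=\alpha-1\ge1$, the form of the constants in the matrix factorization and neural network examples of [10].

Theorem 2 has three consequences.

(i) The floor $2\delta$ in (1) can be lowered to exactly $\delta$.

(ii) The $K^{-1/2}$ approach to this floor is unavoidable. Momentum, adaptive stepsizes and sample reuse can improve the worst-case excess over $\delta$ only by a constant factor.

(iii) For small $\theta$, the minimax error is discontinuous at $\sigma=0$. When $K\ge\theta^{-2}$, its limit as $\sigma\downarrow0$ exceeds its value at $\sigma=0$ by a factor of order $\theta^{-2/3}$.

The reason for (iii) is that $\sigma^2$ controls only the average of $f_i(p)-f_i^*$ at each minimizer. In our construction, a step along $-\nabla f_i$ moves $p$ and thereby shifts slack to that same loss. With enough losses, any positive average slack can pay for this.

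## 5 Conclusion, potential extensions, and limitations

We determined the minimax error under the α-β-condition with interpolation, and without it when $\beta\theta\ge1$. The results concern guarantees that are uniform in $n$ and $d$. They do not exclude faster rates in low dimension or after many passes over the data, and the hard instances are not neural networks. We leave open the sharp rates for $\theta>2$, and for $\sigma>0$ with $\beta\theta<1$.

## Appendix A. Proofs of the upper bounds

Rescale so that $L=1$. Write $q(x)=\operatorname{dist}(x,\mathcal S)^2$ and $\Delta_i=f_i-f_i^*$. Smoothness gives $\|\nabla f_i\|^2\le2\Delta_i$.

### A.1 Upper bound in Theorem 1

The trivial bound covers $K<12$. Otherwise let $T=\lfloor K/12\rfloor$ and $\tau=\theta^{1/3}/4$, so that $e^{2\tau}\le2$. Let $M$ be the least integer with $4^M\ge T+1$.

**Algorithm.** Start from $x^0=0$. For $k=0,\dots,T-1$:

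1. Draw $i$ uniformly. Independently draw $J\ge1$ with $\mathbb P(J=j)=\pi_j:=2\cdot3^{-j}$.
2. Let $X_j$ denote the result of $2^j$ gradient steps on $f_i$ from $x^k$ with stepsize $\tau2^{-j}$. Computing only the terms needed, set
$$x^{k+1}=X_0+\mathbf 1\{J\le M\}\,(X_J-X_{J-1})/\pi_J .$$

Return a uniformly random point among $x^0,\dots,x^{T-1}$. If the run would exceed $K$ queries, stop and return $0$ instead.

We first analyze the run without the query limit.

**Progress of the flow.** Fix $x=x^k$ and $i$, and let $\dot z=-\nabla f_i(z)$ with $z(0)=x$. The function $q(z(t))$ is locally Lipschitz. For the point $p$ associated with $z(t)$ in (3), we have $q(z(t+h))\le\|z(t+h)-p\|^2$, with equality at $h=0$. Hence, almost everywhere,
$$\tfrac{d}{dt}q(z)\le-2\theta\Delta_i(z).$$
Also $\frac d{dt}\Delta_i(z)=-\|\nabla f_i(z)\|^2\ge-2\Delta_i(z)$, so $\Delta_i(z(t))\ge\Delta_i(x)/2$ on $[0,\tau]$. Therefore
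$$q(z(\tau))\le q(x)-\theta\tau\Delta_i(x). \tag{4}$$

**Simulation error.** Put $g=\|\nabla f_i(x)\|$. By Grönwall's inequality, $\|\dot z\|\le e^\tau g$ on $[0,\tau]$. An Euler step of size $h$ thus has local error at most $e^\tau gh^2/2$, and it multiplies earlier errors by at most $1+h$. It follows that
$$\|X_j-z(\tau)\|\le\tau^22^{-j}g .$$
Over the choice of $J$, the point $x^{k+1}$ has mean $X_M$ and variance at most
$$\sum_{j\ge1}9\tau^44^{-j}g^2/\pi_j=\tfrac{27}2\tau^4g^2 .$$
Compare $x^{k+1}$ with a point of $\mathcal S$ nearest to $X_M$, and then apply Young's inequality:
$$\mathbb E_J\,q(x^{k+1})\le q(X_M)+\tfrac{27}2\tau^4g^2\le(1+\tfrac1T)\,q(z(\tau))+\tfrac{29}2\tau^4g^2 .$$
Use (4), $g^2\le2\Delta_i(x)$ and $29\tau^3\le\theta/2$, and average over $i$:
$$\mathbb E q(x^{k+1})\le(1+\tfrac1T)\,\mathbb Eq(x^k)-\tfrac{\theta\tau}2\,\mathbb E[f(x^k)-f^*].$$
Multiplying by $(1+1/T)^{-k-1}\ge1/e$ and summing gives
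$$\frac1T\sum_{k<T}\mathbb E[f(x^k)-f^*]\le\frac{8eD^2}{\theta^{4/3}T}.$$

**Query count.** An iteration uses at most $\frac32 2^J$ queries if $J\le M$, and one query otherwise. These costs are independent, have mean at most $6$, and are at most $3\sqrt{T+1}$. By the Chernoff bound, their sum exceeds $12T$ with probability at most $\exp(-2T/(3\sqrt{T+1}))\lesssim1/T$. Returning $0$ on this event adds $O(D^2/T)$ to the error. ∎

### A.2 Upper bound in Theorem 2

Let $e_k=\mathbb E[f(x^k)-f^*]$ for SGD with stepsize $\gamma<\theta$. Expanding $\|x^{k+1}-p\|^2$ and using (2), as in [10], gives
$$\mathbb Eq(x^{k+1})\le\mathbb Eq(x^k)-2\gamma(\theta-\gamma)e_k+2\gamma(\beta+\gamma)\sigma^2 .$$
Put $A=\alpha\sigma^2/\theta$, $B=D^2/(2\theta^2K)$, $v=\sqrt{B/(A+B)}$ and $\gamma=\theta v/(1+v)$. Summing over $k$,
$$\frac1K\sum_{k<K}e_k\le\delta+vA+\frac{(1+v)^2}{v}B\le\delta+2\sqrt{AB}+4B .$$
The conditions $\beta\theta\ge1$ and $\theta\le2$ imply $\alpha\le5\beta$, so $A\le5\delta$. The right-hand side is thus at most $(\sqrt\delta+\sqrt{5B})^2$. For $K<\theta^{-2}$, use the trivial bound. ∎

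## Appendix B. Proof of the lower bound in Theorem 1

In Appendices B and C, $\chi:\mathbb R\to[0,1]$ is a fixed smooth non-decreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

### B.1 One block

Let $N\ge1$ be an integer and let $a>0$ be a small absolute constant. In this subsection, hidden constants do not depend on $a$. Set
$$\rho^2=a^2/N^3,\qquad\nu=\rho^2/32 .$$
Given orthonormal $u_0,\dots,u_N\in\mathbb R^m$, write $z\in\mathbb R^m$ as $(t,w)$, where $t=\langle u_0,z\rangle$ and $w=z-tu_0$. Let $w_j=\langle u_j,w\rangle$, and define the curve
$$b(t)=\sum_{j=1}^Nb_j(t)u_j,\qquad b_j(t)=\frac a{N^2}\chi(2Nt-j+1).$$
The derivatives of $b_j$ vanish outside the slab $I_j=(\frac{j-1}{2N},\frac j{2N})$. The slabs are disjoint, so $\|b\|\le\rho$ and $\|b^{(k)}\|\lesssim aN^{k-2}$ for $k=1,2,3$.

The *loss* of the block is $F=F_0+R$, where
$$F_0=\tfrac12(1-t)^2+\tfrac12(\|w\|-\rho)_+^2,\qquad R=(t-1)\sum_{j=1}^Nb_j'(t)\frac{\sin(Nw_j)}N .$$
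Its *penalty* $P$ and *potential* $\psi$ are given by
$$e=w-\chi(2-\|w\|)\,b(t),\qquad P=\tfrac12\|e\|^2+\tfrac12\operatorname{dist}(t,[0,1-\nu])^2,\qquad\psi=P-\nu t .$$
We call this a *curved block*. A *straight block* is obtained by replacing $b$ and $\rho$ with $0$ while keeping $\nu$.

**Lemma 1.** *If $a$ is small enough, both kinds of block have the following properties.*

*(i) $F$ and $P$ are $O(1)$-smooth, $F_0/2\le F\le2F_0$, and $F\lesssim1+P$.*

*(ii) $P\lesssim\|\nabla\psi\|^2+\nu^2$ and $\nu(\psi+\nu/2)\lesssim\|\nabla\psi\|^2$.*

*(iii) If $z=p+\lambda\nabla\psi(p)$ with $\lambda>0$, then $\langle\nabla F(z),z-p\rangle\ge\frac18\min\{\lambda,1\}\,\nu F(z)$.*

**Proof.** We use only the derivative bounds on $b$ and the inequalities $\|b\|\le\rho$ and $\rho^2\le32\nu\le a^2$. These hold for both kinds of block.

(i) The function $F_0$ is half the squared distance to the convex set $Z=\{t=1,\|w\|\le\rho\}$. The function $R$ and its first two derivatives are $O(a)$. They vanish unless $t\in[0,\frac12]$, where $F_0\ge\frac18$. The difference $\frac12\|e\|^2-\frac12\|w\|^2$ vanishes for $\|w\|\ge2$. It and its first two derivatives are also $O(a)$, and its $t$-derivative vanishes unless $t\in[0,\frac12]$. These facts give (i).

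(ii) Write $\psi=V(t)+\frac12\|e\|^2$. On the intervals $(-\infty,0]$, $[0,1-\nu]$ and $[1-\nu,\infty)$, the derivative $V'$ equals $t-\nu$, $-\nu$ and $t-1$, respectively. Checking each interval gives
$$(t-1)V'\ge\nu(1-t)^2,\qquad\nu(V+\nu/2)\le(V')^2,\qquad\operatorname{dist}(t,[0,1-\nu])=|V'+\nu| . \tag{5}$$
If $\|w\|\le1$, then $\nabla\psi=(V'-\langle b',e\rangle,\,e)$. If $\|w\|>1$, then $\nabla\psi=(V',e)+O(a)$ and $\|e\|\ge\frac12$. In both cases $\|\nabla\psi\|^2\gtrsim(V')^2+\|e\|^2$, and (ii) follows from (5).

(iii) Put $h=(\|w\|-\rho)_+$ and $\Gamma=\nu(1-t)^2+h^2$. We first show that, at every point,
$$\langle\nabla F,\nabla\psi\rangle\ge\Gamma/2 . \tag{6}$$

Suppose $\|w\|\le1$. Since $|\sin s|\le|s|$ and $|1-\cos s|\le|s|$,
$$\nabla_wR=(t-1)b'+r,\qquad\|r\|+|\partial_tR|\lesssim a\|w\| .$$
The two terms $\pm(t-1)\langle b',e\rangle$ in the inner product cancel, leaving
$$\langle\nabla F,\nabla\psi\rangle=(t-1)V'+\langle\nabla_wF_0,e\rangle+\big[\partial_tR\,(V'-\langle b',e\rangle)+\langle r,e\rangle\big].$$
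The first two terms sum to at least $\Gamma$, by (5) and $\|b\|\le\rho$. The bracket vanishes unless $t\in[0,\frac12]$. In that range $V'=-\nu$, and the bracket is
$$O(a)(\nu+\|w\|\|e\|)=O(a)(\nu+h^2+\rho^2)=O(a)\Gamma .$$

Suppose instead that $\|w\|>1$. Then $\nabla F=(t-1,w)+O(a)$ and $\nabla\psi=(V',w)+O(a)$, and the $t$-components are exact unless $t\in[0,\frac12]$. The inner product is at least $(t-1)V'+\|w\|^2-O(a)\|w\|$. This proves (6).

Now put $v=z-p$, $\bar\lambda=\min\{\lambda,1\}$ and $Y=\|\nabla F_0(z)-\nabla F_0(p)\|^2$. Since $F_0$ is convex and $1$-smooth,
$$\langle\nabla F_0(z)-\nabla F_0(p),v\rangle\ge Y .$$
Moreover $v_t^2\le Y$, and $\nabla F_0=\mathrm{id}-\Pi_Z$, where $\Pi_Z$ is the projection onto $Z$. We also have
$$\|\Pi_Zz-\Pi_Zp\|\le\min\{2\rho,\|v_w\|\},\qquad\|v_w\|=\lambda\|\nabla_w\psi(p)\|\lesssim\lambda(h(p)+\rho).$$
Hence $\|v\|^2\lesssim Y+\bar\lambda(h(p)^2+\nu)$.

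If neither $z$ nor $p$ has $t\in[0,\frac12]$, then $\nabla R$ vanishes at both. Otherwise $1\lesssim(1-t(p))^2+v_t^2$, and so $\|v\|^2\lesssim Y+\bar\lambda\Gamma(p)$. In either case,
$$|\langle\nabla R(z)-\nabla R(p),v\rangle|\lesssim a\,(Y+\bar\lambda\Gamma(p)).$$
Together with (6) at $p$, these estimates give $\langle\nabla F(z),v\rangle\ge\frac14(Y+\bar\lambda\Gamma(p))$. Finally,
$$F(z)\le2F_0(z)=\|\nabla F_0(z)\|^2\le2\Gamma(p)/\nu+2Y,$$
which proves (iii). ∎

From now on $a$ is fixed.

### B.2 The finite sum

Assume $K\ge N/\nu$, and set
$$n=\lceil K/(N\nu)\rceil\ge32K,\qquad G_0=200n\nu^2 .$$
Then $1\le200K\nu/N\le G_0\le400K\nu/N$.

Let $x=(z_1,\dots,z_{200n})$. The first $n$ blocks are curved and the others are straight. Each block has its own frame $(u_{i,j})_j$, and $t_i,F_i,P_i,\psi_i$ refer to block $i$. Define
$$H=G_0+\sum_iP_i,\qquad G=G_0+\sum_i\psi_i=H-\nu\sum_it_i,\qquad W=G/H .$$
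For a small absolute constant $\epsilon<\frac12$, fix a non-decreasing $C^{1,1}$ function $\varphi$ that equals $0$ on $(-\infty,0]$, $(s/\epsilon)^2$ on $[0,\epsilon/2]$, and $1$ on $[\epsilon,\infty)$. Given a special index $i_0\in[n]$, the losses are
$$f_i=\widetilde F_i\,\varphi(W),\qquad\widetilde F_i=F_i+\frac{\mathbf 1\{i=i_0\}}{199n}\sum_{j>n}F_j,\qquad i\in[n].$$

**Lemma 2.** *The losses are $O(1)$-smooth, $f^*=f_i^*=0$, $\mathcal S=\{G\le0\}$, and $\operatorname{dist}(0,\mathcal S)^2\le2G_0$. Condition (3) holds whenever $\theta\le c_1\nu$, for an absolute constant $c_1>0$.*

**Proof.** *Minimizers.* The losses are non-negative and vanish on $\{G\le0\}$. Any other zero of $f$ would be a zero of all $200n$ block losses. At such a point, $\psi_i\le2\rho^2=64\nu$ on curved blocks and $\psi_i=V(1)\le-\nu/2$ on straight blocks. Then $G\le n\nu(200\nu+64-99.5)<0$, a contradiction. So $\mathcal S=\{G\le0\}$. The point whose blocks are $(\nu,b(\nu))$ has $G=0$ and squared norm at most $2G_0$.

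*Gradient size.* Both $G$ and $H$ are $O(1)$-smooth. As $H\ge0$, we have $\|\nabla H\|^2\lesssim H$, and hence $\|\nabla G\|^2\lesssim H$. Summing Lemma 1(ii) over the blocks gives
$$H\lesssim\|\nabla G\|^2+G_0,\qquad\nu(G-G_0+100n\nu)\lesssim\|\nabla G\|^2 .$$
The second inequality gives $G_0\lesssim\|\nabla G\|^2$ wherever $G\ge0$. Therefore
$$\|\nabla G\|^2\asymp H\quad\text{on }\{G\ge0\}. \tag{7}$$

*Smoothness.* On $\{0\le W\le1\}$, the identity $H\nabla W=\nabla G-W\nabla H$ gives $\|\nabla W\|\lesssim H^{-1/2}$. Differentiating it gives $\|\nabla^2W\|\lesssim H^{-1}$ almost everywhere. Lemma 1(i) and $G_0\ge1$ give $\widetilde F_i\lesssim H$ and $\|\nabla\widetilde F_i\|\lesssim\sqrt H$. By the product rule, the locally Lipschitz map $\nabla f_i$ has derivative $O(1)$ almost everywhere.

*Condition (3).* It is trivial on $\mathcal S$. Let $x\notin\mathcal S$, and let $p$ be any nearest point of $\mathcal S$. Then $G(p)=0$, and $\nabla G(p)\ne0$ by (7). Hence $x-p=\lambda\nabla G(p)$ for some $\lambda>0$. Applying Lemma 1(iii) to each block,
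$$\langle\nabla f_i(x),x-p\rangle\ge\widetilde F_i(x)\Big[\varphi'(W)\langle\nabla W,x-p\rangle+\tfrac18\min\{\lambda,1\}\,\nu\,\varphi(W)\Big], \tag{8}$$
where $W$ and $\nabla W$ are evaluated at $x$. We need two estimates.

First, suppose $W(x)\le\epsilon$. By (7), the stepsize $2G/\|\nabla G\|^2$ at $x$ is $O(\epsilon)$. By the descent lemma, a gradient step on $G$ with this stepsize reaches $\mathcal S$. Thus $\|x-p\|\lesssim W\sqrt H$, and smoothness of $G$ gives
$$H\langle\nabla W,x-p\rangle\ge G-O(\|x-p\|^2)-O(W\sqrt H\|x-p\|)\ge G-O(W^2H).$$
For small enough $\epsilon$, this yields $\langle\nabla W,x-p\rangle\ge W/2$.

Second, suppose $\lambda$ is below a small absolute constant. We have $\|x-p\|\lesssim\lambda\sqrt{H(p)}$, and $\sqrt H$ is $O(1)$-Lipschitz, so $H(x)\ge H(p)/2$. Also $G(x)\lesssim\lambda H(p)$, so $W(x)\lesssim\lambda$. Consequently, $W(x)\ge\epsilon/2$ forces $\lambda\gtrsim1$.

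By the first estimate, both terms in the bracket of (8) are non-negative, and the first is at least $\varphi(W)$ when $W\le\epsilon/2$. By the second estimate, the second term is $\gtrsim\nu\varphi(W)$ when $W\ge\epsilon/2$. ∎

### B.3 Each query reveals at most one bend

Choose the frames independently and uniformly at random. Choose $i_0$ uniformly and independently of them. Fix an algorithm and its random seed.

Run the algorithm against a simulated oracle that answers $(i,x)$ with the value and gradient of $F_i$. The oracle also reveals $u_{i,0}$, and then $u_{i,j}$ if $t_i\in I_j$. These vectors determine the answer. Let $x^1,\dots,x^K$ be the query points and $x^{K+1}$ the output. This run does not depend on $i_0$.

Put $\eta=\nu/12$. Let $\Omega$ be the event that
$$|\langle u_{i,j},z_i^k\rangle|\le\eta\|z_i^k\|$$
for every $k\le K+1$ and every $u_{i,j}$ not yet revealed when $x^k$ is chosen. Earlier revelations determine which vector is revealed next. So, given the past, each unrevealed vector is uniform on the unit sphere orthogonal to the revealed vectors of its block. Chebyshev's inequality and a union bound give
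$$\mathbb P(\Omega^c)\le\frac{200n(N+1)(K+1)}{\eta^2(m-N)}\le\frac14$$
for large $m$.

**Lemma 3.** *On $\Omega$, we have $W(x^k)\ge\frac12$ for all $k\le K+1$.*

**Proof.** Let $k_i$ be the number of earlier queries to block $i$; it is zero for straight blocks. We claim that
$$\nu t_i\le\tfrac12P_i+\tfrac14\nu^2+4\nu k_i/N . \tag{9}$$
This is clear for $t_i\le0$. If $t_i>2$ or $\|w\|>1$ in this block, then $P_i\ge t_i/16$, which also suffices. In the remaining case, $0<t_i\le2$, $\|w\|\le1$ and $\|z_i\|\le3$.

If $k_i=0$, then $t_i\le3\eta=\nu/4$, and (9) holds.

If $k_i\ge1$, at least $Nt_i/2-1$ indices $j$ have $b_j(t_i)=a/N^2$. At most $k_i$ of their directions have been revealed. Each of the others has $|w_j|\le3\eta\le a/(2N^2)$. Hence
$$P_i\ge\Big(\frac{Nt_i}2-2k_i\Big)\frac{a^2}{8N^4}=2\nu t_i-\frac{8\nu k_i}N,$$
which proves (9).

Summing (9) gives $\nu\sum_it_i\le\frac12\sum_iP_i+\frac14G_0+4\nu K/N\le H/2$. ∎

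**Completing the proof.** With probability at least $\frac34-K/n\ge\frac12$, the event $\Omega$ holds and $i_0$ is never queried. By Lemma 3, $\varphi(W)=1$ near every $x^k$, so the simulated run is then the true run.

At the output, each unqueried curved block has $|t_i|\le\eta\|z_i\|$. Thus $t_i\le\frac12$ or $\|w\|\ge1$, and in either case $F_i\ge\frac1{16}$. It follows that $f(\hat x)\ge\frac1{32}$. Averaging over the seed, some fixed instance has expected error at least $\frac1{64}$. By Lemma 2 and rescaling,
$$\mathcal E_K\gtrsim\frac{LD^2}{G_0}\gtrsim\frac{LD^2N}{\nu K}\qquad\text{if }\theta\le c_1\nu\text{ and }K\ge N/\nu .$$

If $\theta\le c_1a^2/32$, take the largest $N$ with $c_1\nu\ge\theta$. Then $N/\nu\asymp\theta^{-4/3}$, and monotonicity in $K$ covers $K<N/\nu$.

For the remaining values $\theta\le2$, we have $\theta\asymp1$ and a standard example suffices. Take $n=d=2K$ and $f_i(x)=\frac L2(x_i-s_iD/\sqrt n)^2$, with independent uniform signs $s_i$. Condition (3) holds. At least $K$ signs remain unseen, so the expected error is at least $LD^2/(8K)$. ∎

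## Appendix C. Proof of the lower bound in Theorem 2

By monotonicity, we may assume $K\ge\theta^{-2}$. By rescaling, it suffices to construct $O(1)$-smooth losses with $D=1$ when $\delta$ is below a small absolute constant. The hypotheses give $\beta\ge\frac12$ and $\sigma^2\le4\delta$.

Fix $0<\sigma_1<\sigma$ and $\delta_1$ with $\beta\sigma_1^2/2\le\theta\delta_1<\beta\sigma_1^2$. Set
$$\kappa=\tfrac1{120},\qquad\eta=\tfrac1{240},\qquad\mu=\frac\eta{2\sqrt K},\qquad\ell=\sqrt{\delta_1}+\frac{\kappa\mu}{6\theta}\le1 .$$

### C.1 The construction

Let $u,\xi_1,\dots,\xi_n\in\mathbb R^d$ be orthonormal, and write $y=\langle u,x\rangle$ and $s_i=\langle\xi_i,x\rangle$. The set of minimizers will be
$$\mathcal S=\{x:\|x-2u\|\le1,\ s_i\ge0\text{ for all }i\}.$$
It is convex and lies at distance $1$ from the origin. Let $q(x)=\operatorname{dist}(x,\mathcal S)^2$, which is $2$-smooth. The projection $p$ of $x$ onto $\mathcal S$ is obtained by replacing each $s_i$ with its positive part and then projecting onto the ball. Thus
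$$s_i(p)=(s_i)_+/r,\qquad1\le r\le\min\{1+\sqrt q,\ \|x\|+2\},\qquad y(p)\ge1,\qquad\|p\|\le3 .$$

Let $\varsigma=1$ if $\theta\le1$, and $\varsigma=-1$ otherwise. Define
$$a_i=\varsigma\xi_i+\mu u,\qquad h_i(x)=(\ell-\kappa\langle a_i,x\rangle)_+^2,\qquad B(s)=(\sigma_1+s)_+^2-\sigma_1^2 .$$
Fix a smooth non-increasing function $\omega$ that equals $1$ near $0$, vanishes for $q\ge10^{-4}$, and satisfies $2q|\omega'(q)|\le\frac1{10}$. It exists because $\int_0 dq/q$ diverges. For large absolute constants $C_1$ and then $C_2$, put
$$U=C_1(-y-\tfrac13)_+^2,\qquad Q=C_2(\|x\|-4)_+^2,$$
$$M_i=\chi(6-\|x\|)\big[\chi(2-3y)h_i+U\big],\qquad g_i=M_i+Q+\omega(q)B(s_i).$$
These functions are $O(1)$-smooth, and $g_i=B(s_i)\ge0$ on $\mathcal S$. Since $\sigma_1$ is small, $\min g_i=-\sigma_1^2$, attained at $2u-\sigma_1\xi_i$.

Write $\mathcal Ag(x)=\langle\nabla g(x),x-p\rangle-\theta g(x)$. In this notation, (2) reads
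$$\mathcal Af_i(x)+\alpha f_i(p)-\beta f_i^*\ge0 .$$

**Lemma 4.** *For all $x$ and $i$, we have $\mathcal Ag_i(x)+\alpha g_i(p)\ge-\theta\delta_1$.*

**Proof.** Write $s=s_i(x)$ and $s_p=s_i(p)$, so that $g_i(p)=B(s_p)\ge0$.

*Case 1: $q\le10^{-4}$.* Here $M_i$ and $Q$ vanish near $x$, and
$$\mathcal Ag_i=\omega(q)\big[B'(s)(s-s_p)-\theta B(s)\big]+2q\omega'(q)B(s).$$
If $s>0$, then $B(s)\le r^2B(s_p)\le1.03B(s_p)$. Hence $\mathcal Ag_i\ge-1.03(\theta+0.1)B(s_p)\ge-\alpha B(s_p)$.

If $s\le0$, the last term is non-negative. The bracket is non-negative for $s\le-\sigma_1$, and otherwise equals $2(1-\theta)\sigma_1s+(2-\theta)s^2$. This expression is non-negative when $\theta\ge1$. When $\theta<1$, we have $\beta\ge1$, and the expression is at least $-\sigma_1^2/2\ge-\theta\delta_1$.

*Case 2: $q>10^{-4}$.* Now $g_i=M_i+Q$ near $x$. Since $\theta\le2$, $\|p\|\le3$ and $y(p)\ge1$,
$$\mathcal AQ\ge2C_2(\|x\|-4)_+,\qquad\mathcal AU\ge2C_1(-y-\tfrac13)_+ .$$
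If $\|x\|<5$ and $y\le-\frac23$, then $\mathcal AU$ dominates the bounded quantity $|\mathcal Ah_i|$ once $C_1$ is large. If $\|x\|\ge5$, then $\mathcal AQ$ dominates the bounded quantity $|\mathcal AM_i|$ once $C_2$ is large. If $y\ge\frac23$, then $\mathcal AM_i=0$.

It remains to treat $\|x\|<5$ and $|y|<\frac23$. The derivative of $\chi(2-3y)$ contributes a non-negative term, because $y<y(p)$. It is therefore enough to prove
$$\mathcal Ah_i+\theta\delta_1\ge-\beta B(s_p). \tag{10}$$
Let $t=\langle a_i,x\rangle$, $t_p=\langle a_i,p\rangle$ and $z=\ell-\kappa t$. If $z\le0$, then $\mathcal Ah_i=0$ and (10) holds. Otherwise, the inequality $z^2-\delta_1\le2z(z-\sqrt{\delta_1})$ gives
$$\mathcal Ah_i+\theta\delta_1=2\kappa z(t_p-t)-\theta(z^2-\delta_1)\ge2\kappa z\big[t_p-(1-\theta)t-\mu/6\big].$$
Since $r\le7$,
$$t_p-(1-\theta)t=\varsigma s_p-|1-\theta|s+\mu\big(y(p)-(1-\theta)y\big)\ge-8s_p+\mu/3 .$$
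Thus the left side of (10) is at least $2\kappa z(\mu/6-8s_p)$, which settles the case $s_p\le\mu/48$.

If $s_p>\mu/48$, then $0<s\le7s_p$, and
$$z\le\ell+\kappa(7s_p+\mu)\le\sqrt{\delta_1}+s_p/\theta\le\beta(\sigma_1+s_p).$$
The last inequality uses $\beta\theta\ge1$. Hence $16\kappa zs_p\le\beta B(s_p)$, which proves (10). ∎

We now add the same small correction to every loss:
$$f_i=g_i+\zeta,\qquad\zeta=\frac1n\Big[1-(1-4q)_+^2-\omega(q)\sum_{j=1}^nB(s_j)\Big].$$
The correction is $O(1)$-smooth. Because $\sum_js_j^2\le16$ on the support of $\omega(q)$, we have $|\zeta|+|\mathcal A\zeta|\lesssim n^{-1/2}$ uniformly. The average loss is
$$f=\tfrac1n\textstyle\sum_iM_i+Q+\tfrac1n\big[1-(1-4q)_+^2\big].$$
It vanishes on $\mathcal S$ and is positive elsewhere. Also $f_i^*=-\sigma_1^2+O(n^{-1/2})$. By Lemma 4,
$$\mathcal Af_i+\alpha f_i(p)-\beta f_i^*\ge\beta\sigma_1^2-\theta\delta_1-O\big((1+\alpha)n^{-1/2}\big).$$
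So for $n$ large enough, independently of $d$, the α-β-condition holds and the interpolation error is at most $\sigma^2$.

### C.2 The direction $u$ stays hidden

Suppose $|y|\le\eta\|x\|$. Then $\|x-2u\|^2\ge4(1-\eta^2)$, so $q>\frac14$. Moreover, either $\|x\|>6$ or $|y|<\frac13$. Near such a point,
$$f_i=\chi(6-\|x\|)h_i+Q+1/n, \tag{11}$$
which depends on the frame only through $a_i$.

Choose the frame uniformly at random. Run the algorithm against a simulated oracle that answers according to (11) and reveals $a_i$. After $k\le K$ distinct vectors $a_i$ have been revealed, the projection of $u$ onto their span has squared norm
$$\frac{k\mu^2}{1+k\mu^2}\le\frac{\eta^2}4 .$$
Given the past, the remaining component of $u$ is rotation invariant in the orthogonal complement of that span. By Chebyshev's inequality, all queries and the output satisfy $|y|\le\eta\|x\|$, except with probability at most $4(K+1)/(\eta^2(d-K))$. When they all do, the simulated run is the true run.

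On this event, if $\|\hat x\|\ge5$, then $f(\hat x)\ge C_2\ge\ell^2$. Otherwise, (11) and Jensen's inequality give
$$\sqrt{f(\hat x)}\ge\ell-\frac\kappa n\sum_i\langle a_i,\hat x\rangle\ge\ell-5\kappa\eta\mu-\frac{5\kappa}{\sqrt n}.$$
In both cases, $\sqrt{f(\hat x)}\ge\sqrt{\delta_1}+\kappa\mu/(12\theta)$ for large $n$.

Let $d\to\infty$, and then let $\sigma_1\uparrow\sigma$ and $\delta_1\uparrow\delta$. We obtain
$$\sqrt{\mathcal E_K}\ge\sqrt\delta+\frac{\kappa\eta}{24\,\theta\sqrt K}.$$
Rescaling completes the proof. ∎
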